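# PAC-Bayesian Meta-Learning When the Observed Tasks Are Smaller than the Target Task

Claude

*Autonomous unpublished manuscript*

## Abstract

The few-shot PAC-Bayesian bound of Ding et al. (2021) lets observed and target tasks differ in size without a penalty term, provided that the observed tasks are the larger ones. We remove this assumption for the Gibbs base-learner, which underlies PACOH and PACMAML. Our bound is fully empirical and holds for all task sizes. If the observed tasks have $\tilde m$ examples, its non-vanishing gap is $\exp(-\Omega(\tilde m/(\alpha(F+1))))$, whatever the target size $m$. Here $\alpha$ is the inverse temperature and $F\le\alpha$ bounds the free energy of a task under the learned prior. A matching lower bound shows that, with polynomially many tasks, $\Theta(\min\{m,\alpha(F+1)\log(1/\epsilon)\})$ examples per task are necessary and sufficient to certify the transfer error to a small accuracy $\epsilon$. We also show that the assumption cannot be removed for arbitrary base-learners, and we extend the upper bound to sub-exponential losses and to noisy gradient descent.

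## 1 Introduction

A meta-learner uses a collection of observed tasks to choose a prior, from which a base-learner later solves a new target task. The two kinds of task need not have the same amount of data. Few-shot benchmarks have large observed tasks and small target tasks. The opposite case arises when a system is meta-trained on a few records from each of many users and is then adapted to the full history of a new user.

PAC-Bayesian bounds for meta-learning were introduced in [1] and developed in [2, 3]. Later work obtained fast rates [4, 5], general families of learning algorithms [6] and unbalanced sample sizes [7]. These bounds draw observed and target sample sizes from the same law. Ding et al. [8] gave two bounds that separate the laws. The first contains an unobservable penalty $\Delta_\lambda$. The second, their main theorem, avoids the penalty by training the base-learner on a subsample of the target size. Such a subsample exists only when the observed task is at least as large as the target. Aliakbarpour et al. [9] showed that very small tasks can suffice for learning a representation, but their criterion is the best-in-class error rather than the error of a given base-learner. To our knowledge, no penalty-free bound on the transfer error was known for observed tasks smaller than the target.

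In Section 3.1 we give such a bound (Theorem 3). We simulate the $m$-shot Gibbs base-learner on a virtual dataset, of which only a few entries are ever read. The simulation uses the Poisson-minibatch chain of Zhang and De Sa [10], whose analysis gives a constant spectral gap for batches of size $O(\alpha^2)$. We prove that batches of size $O(\alpha(F+1))$ already give uniform mixing. We also show that the same batches provide an observable upper bound on the mixing error, so the final bound needs no knowledge of $F$.

In Section 3.2 we prove that the resulting number of examples per task is optimal up to a constant factor, simultaneously in $m$, $\alpha$, $F$ and $\epsilon$ (Theorem 5). Section 4 treats unbounded losses and gradient-based base-learners. All proofs are in the Appendix.

## 2 Preliminaries

Our notation follows [8]. Losses lie in $[0,1]$ unless stated otherwise, and all maps are assumed measurable.

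**PAC-Bayesian bounds for i.i.d. observations.** Let $X_1,\dots,X_n$ be i.i.d., and let $w(P,X)\in[0,1]$ be a score for a parameter $P$. Fix a distribution $\mathcal P$ over parameters and $\delta\in(0,1)$. For a distribution $\mathcal Q$, put

$$
\hat w=\mathbb E_{P\sim\mathcal Q}\frac1n\sum_i w(P,X_i),\qquad \bar w=\mathbb E_{P\sim\mathcal Q}\mathbb E_X w(P,X),\qquad \xi=\frac{D_{KL}(\mathcal Q\|\mathcal P)+\log(2\sqrt n/\delta)}{n}.
$$

**Theorem 1** ([11]). *For $n\ge8$, with probability at least $1-\delta$, the binary relative entropy satisfies $\mathrm{kl}(\hat w\|\bar w)\le\xi$ for all $\mathcal Q$. In particular,*

$$
\hat w-\sqrt{2\hat w\xi}\;\le\;\bar w\;\le\;\hat w+\sqrt{2\hat w\xi}+2\xi .
$$

The second statement uses the standard inequality $\mathrm{kl}(q\|p)\ge(p-q)^2/(2\max\{p,q\})$.

**PAC-Bayesian bounds for meta-learning.** For a hypothesis $h\in H$ and a loss $l$, write $L(h,D)$ for the expected loss and $\hat L(h,S)$ for the empirical loss. Both extend to distributions on $H$ by averaging. A base-learner maps a dataset $S$ and a prior $P$ to a posterior $Q(S,P)$. A target environment $T$ is a law of pairs $(D,m)$. The transfer error of a hyper-posterior $\mathcal Q$ is

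$$
R(\mathcal Q,T)=\mathbb E_{P\sim\mathcal Q}\,\mathbb E_{(D,m)\sim T}\,\mathbb E_{S\sim D^m}\,L(Q(S,P),D).
$$

We write $R(P,T)$ when $\mathcal Q$ is the point mass at $P$.

The observed tasks are i.i.d. triples $(D_i,m_i,m_i')$ with $(D_i,m_i')\sim T$. The meta-learner sees $S_i\sim D_i^{m_i}$ and the target size $m_i'$. The simplest case has constant sizes $m_i=\tilde m$ and $m_i'=m$.

**Theorem 2** ([8, Theorem 4]). *Assume $m_i'\le m_i$, and let $S_i'\subset S_i$ be a subsample of size $m_i'$. For $\lambda,\beta>0$, with probability at least $1-\delta$, all $\mathcal Q$ satisfy*

$$
R(\mathcal Q,T)\le \mathbb E_{P\sim\mathcal Q}\frac1n\sum_i\Big[\hat L(Q(S_i',P),S_i)+\frac1\beta D_{KL}(Q(S_i',P)\|P)\Big]+\Big(\frac1\lambda+\frac1{n\beta}\Big)D_{KL}(\mathcal Q\|\mathcal P)+C,
$$

*where $C$ collects confidence and moment-generating terms that do not depend on $\mathcal Q$.*

The statement in [8] asks that $m_i'$ and $m$ have equal means. Its proof uses equality in law, which is the reading adopted here.

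**The Gibbs base-learner.** The algorithms PACOH [3] and PACMAML [8] use

$$
Q(S,P)(dh)=\frac{P(dh)\,e^{-\alpha\hat L(h,S)}}{Z_\alpha(S,P)} .
$$

We take $\alpha\ge1$, and allow $\alpha$ to depend on the target size. The *free energy* of a task is

$$
F(D,P)=-\log\mathbb E_{h\sim P}\,e^{-\alpha L(h,D)}=\min_{Q'}\big\{\alpha L(Q',D)+D_{KL}(Q'\|P)\big\}. \tag{1}
$$

It always lies in $[0,\alpha]$, and it is small when the prior suits the task. Up to the factor $\alpha$, it is the population version of the per-task PACOH objective.

## 3 Bridging the Gap from Small Observed Tasks to Large Target Tasks

When $m_i<m_i'$, one could simply train on the data that is available. This leaves a bias of order $1/\tilde m$ in general. For example, take two equally likely hypotheses with losses $0$ and $z\sim\mathrm{Bernoulli}(1/2)$. With $s$ training examples of mean $\bar z$, the error is $\frac12\mathbb E(1+e^{\alpha\bar z})^{-1}$. By Taylor expansion, this differs from its limit by $\Theta(1/s)$ for fixed $\alpha$. The strategy below makes the bias exponentially small and also makes it nonnegative.

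### 3.1 A PAC-Bayesian Bound for All Sample Sizes

Fix an integer $t\ge1$. We give each observed task a score $W_i(P)\in[0,2]$.

If $m_i>m_i'$, let $S_i'$ be the first $m_i'$ examples and set $W_i(P)=\hat L(Q(S_i',P),S_i\setminus S_i')$. This is the subsampling strategy of [8] with a disjoint split. Held-out scores of this kind are unbiased and need no task-level divergence. That observation goes back at least to [12], and we claim no novelty for it.

If $m_i\le m_i'$, set $k=m_i/(2t)$. When $k<2\alpha$, put $W_i(P)=1$. Otherwise, for a multiset $B$ of examples, define

$$
w_h(B)=\prod_{z\in B}\Big(1-\frac{\alpha\,l(h,z)}{k}\Big),\qquad \hat Z(B)=\mathbb E_{h\sim P}\,w_h(B),
$$

and let $W_i(P)$ be the expected output of the following procedure, given $S_i$.

> **Algorithm 1.**
>
> 1. Draw $t$ independent lists of indices. Each list has $\mathrm{Poisson}(k)$ length and i.i.d. entries uniform on $\{1,\dots,m_i'\}$. If the total length is at least $m_i$, return 2.
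> 2. Assign the $j$-th example of $S_i$ to the $j$-th distinct index that appears. The lists become multisets $B_1,\dots,B_t$. Let $S_i''$ consist of the unassigned examples.
> 3. Draw $h_0\sim P$. For $s=1,\dots,t$, delete each element $z$ of $B_s$ independently with probability $\alpha l(h_{s-1},z)/k$, leaving $B_s'$. Then draw $h_s$ from $P(dh)\,w_h(B_s')/\hat Z(B_s')$.
> 4. Return $\hat L(h_t,S_i'')+Y$, where $Y=\prod_{s=1}^t\big(1-\hat Z(B_s)^{2\alpha/k}\big)$.

Steps 1 and 2 imitate random access to a dataset of size $m_i'$. Step 3 is the chain of [10], with the whole hypothesis treated as one variable. The term $Y$ pays for stopping the chain after $t$ rounds.

**Theorem 3.** *Let $n\ge8$ and fix a hyper-prior $\mathcal P$. Suppose that the base-learner is the Gibbs base-learner, or that it is any fixed base-learner and $m_i>m_i'$ almost surely. Put $\hat W=\mathbb E_{P\sim\mathcal Q}\frac1n\sum_iW_i(P)$. With probability at least $1-\delta$, all $\mathcal Q$ satisfy*

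$$
R(\mathcal Q,T)\;\le\;\hat W+2\sqrt{\hat W\xi}+4\xi \tag{2}
$$

*and*

$$
R(\mathcal Q,T)\;\ge\;\hat W-2\sqrt{\hat W\xi}-\rho_t(\mathcal Q), \tag{3}
$$

*where, with the inner expectation taken over a fresh observed task $(D_0,m_0,m_0')$,*

$$
\rho_t(\mathcal Q)=3\,\mathbb E_{P\sim\mathcal Q}\,\mathbb E\left[\mathbf 1\{m_0\le m_0'\}\,\min\Big\{1,\frac{6t\alpha\,(F(D_0,P)+1)}{m_0}\Big\}^{t}\right].
$$

For the Gibbs base-learner, (2) assumes no relation between the sample sizes and contains only observable quantities. Inequality (3) measures its tightness: $\rho_t$ is the only part of the gap that does not vanish with $\xi$.

**Corollary 4.** *Suppose $F(D,P)\le\bar F$ for $T$-almost every $D$ and $\mathcal Q$-almost every $P$. This always holds with $\bar F=\alpha$.*

*(a) If $m_i\ge\tilde m$ almost surely and $t=\lfloor\tilde m/(17\alpha(\bar F+1))\rfloor\ge1$, then*

$$
\rho_t(\mathcal Q)\le 9\exp\Big(-\frac{\tilde m}{17\alpha(\bar F+1)}\Big).
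$$

*(b) If $\epsilon\in(0,1)$ and $t=\lceil\log(3/\epsilon)\rceil$, then $\rho_t(\mathcal Q)\le\epsilon$ whenever, almost surely,*

$$
m_i\ge\min\{m_i'+1,\;17\,t\,\alpha(\bar F+1)\}.
$$

Both parts follow from $6/17<1/e$. In (b), the choice of $t$ does not involve $\bar F$, so the bound adapts to the quality of the learned prior.

For example, take the common choice $\alpha=\sqrt m$, a finite class $H$ with the uniform prior, and realizable tasks. Then $F\le\log|H|$. Observed tasks of size $O(\sqrt m\log|H|\log n)$ therefore give $\rho_t\le1/n$, whereas Theorem 2 requires size $m$. For fixed $\alpha$, size $O(\log n)$ suffices for every $m$, every $H$ and every environment.

### 3.2 Optimality of the Bound

Fix a prior $P$, constant sizes $\tilde m$ and $m$, and a class of environments. An *$\epsilon$-certificate* is a possibly randomized function $U$ of $S_1,\dots,S_n$ such that

$$
\Pr\big[R(P,T)\le U\le R(P,T)+\epsilon\big]\ge 2/3
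$$

for every $T$ in the class.

Apply Theorem 3 with $\mathcal P$ and $\mathcal Q$ both equal to the point mass at $P$. For environments with $F\le\bar F$, this gives an $\epsilon$-certificate from $O(\epsilon^{-2}\log(1/\epsilon))$ tasks of size $O(\min\{m,\alpha(\bar F+1)\log(1/\epsilon)\})$. The next theorem shows that this task size cannot be improved by any method.

**Theorem 5.** *For every $A\ge1$ there is $c>0$ with the following property. Let $1\le\bar F\le\alpha$, $\;0<\epsilon\le c(\bar F/\alpha)^2$, $\;n\le\epsilon^{-A}$, and*

$$
1\le\tilde m\le c\,\min\{m,\;\alpha\bar F\log(1/\epsilon)\}.
$$

*Then there are a learning problem with two hypotheses and a prior $P$ for which the Gibbs base-learner has no $\epsilon$-certificate over the environments with $F(D,P)\le\bar F$ almost surely.*

The proof uses two mixtures with matching moments, a classical method in functional estimation [13, 14]. The main difficulty is to separate their transfer errors at every finite $m$. We do this by taking a Fourier transform in the log-odds of the prior.

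The theorem also says when the assumption of [8] is needed. If $\alpha\bar F\log(1/\epsilon)\ge m$, as happens for $\alpha\ge m$, the observed tasks must have size $\Omega(m)$.

Some structure in the base-learner is needed as well. Replacing one example changes a Gibbs posterior by a factor of at most $e^{2\alpha/m}$, but stability of this kind is not enough.

**Proposition 6.** *In each case below, there are a base-learner and two environments whose meta-training data have the same law for every $n$.*

*(a) For $\tilde m\le m$, the two transfer errors can differ by at least $1/2$.*

*(b) For $\tilde m\le m/2$, they can differ by at least $1/5$, even though replacing one example changes every posterior probability by a factor of at most $e^{2/m}$.*

## 4 Other Losses and Base-Learners

**Unbounded losses.** Squared and cross-entropy losses are unbounded. Under a tail condition, clipping them has an exponentially small effect.

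**Proposition 7.** *Let $l\ge0$ satisfy $\mathbb E_{z\sim D}e^{l(h,z)}\le2$ for all $h$ and all tasks. Let $R_M$ be the transfer error of the Gibbs base-learner when both training and evaluation use $\min\{l,M\}$. Then $|R-R_M|\le2(\alpha+1)e^{-M}$.*

For $M\ge1$, Theorem 3 applies to the loss $\min\{l,M\}/M$ at inverse temperature $\alpha M$, and clipping does not increase the free energy. Taking $M=O(\log(\alpha/\epsilon))$ thus costs only logarithmic factors.

**Noisy gradient descent.** The inner loop of PACMAML can be run with Langevin dynamics [8]. Consider the base-learner on $H=\mathbb R^p$ that draws $h_0\sim P$ and outputs $h_K$, where

$$
h_{j+1}\sim\mathcal N\Big(h_j-\frac\eta m\sum_{z\in S}g(h_j,z),\;\sigma^2I\Big),\qquad \|g\|_2\le\Gamma,
$$

and $\eta,\sigma,\Gamma>0$. For instance, $g$ may be a clipped gradient.

**Proposition 8.** *Let $\epsilon\in(0,1)$, $d=\lceil(\eta\Gamma/\sigma)^2\rceil$ and $t=\lceil\log(8Kd/\epsilon)\rceil$. If $m_i\ge216Kdt^2$ almost surely, there is a score $W_i(P)\in[0,1]$, determined by $S_i$, $m_i'$ and $P$, with $|\mathbb E\,W_i(P)-R(P,T)|\le\epsilon$ for every $P$. Hence, for $n\ge8$, with probability at least $1-\delta$, all $\mathcal Q$ satisfy*

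$$
R(\mathcal Q,T)\le\hat W+\sqrt{2\hat W\xi}+2\xi+\epsilon .
$$

The required task size depends on neither $m$ nor $p$, and no smoothness or convexity is assumed. Chen et al. [15] earlier used clipping and Poisson estimators to sample Gaussian tilts to high accuracy from stochastic gradients. Proposition 8 applies the same kind of simulation to the transfer error.

## 5 Discussion

For the Gibbs base-learner, the observed tasks need not be as large as the target task. The size they need is determined by the inverse temperature and the free energy, and Theorems 3 and 5 identify it up to a constant factor. A prior with lower free energy can be certified from smaller tasks.

There are three limitations. First, the constants are not optimized, and the gain appears only when $m$ is well above $\alpha(F+1)\log(1/\epsilon)$. Second, Algorithm 1 requires integration and sampling over $H$, as the Gibbs base-learner itself does, and we make no claim about running time. Third, Theorem 5 concerns small $\epsilon$ and polynomially many tasks. The optimal task size with unlimited tasks remains open.

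## A Proofs

### A.1 Two Lemmas

Fix $S=(z_1,\dots,z_m)$, a prior $P$ and $k\ge2\alpha$. Write $Q=Q(S,P)$, $Z=Z_\alpha(S,P)$ and $\theta=2\alpha/k\le1$. The *ideal run* on $S$ performs step 3 of Algorithm 1 and computes $Y$, using independent batches that contain independent $\mathrm{Poisson}(k/m)$ numbers of copies of $z_1,\dots,z_m$.

**Lemma 9.** *In the ideal run, for every distribution $Q'$ on $H$,*

$$
\mathrm{TV}(\mathrm{law}(h_t),Q)\;\le\;(1-Z^\theta)^t\;\le\;\mathbb E\,Y\;\le\;\Big(\frac{3\theta}2\big[\alpha\hat L(Q',S)+D_{KL}(Q'\|P)\big]\Big)^t .
$$

*Proof.* Identify a batch with its count vector $(N_1,\dots,N_m)$, and let $\mathbb E_0$ denote expectation under independent $\mathrm{Poisson}(k/m)$ counts. For $x\in\mathbb R^m$, put $\langle x\rangle=\frac km\sum_jx_j$. Products of vectors are taken coordinatewise. The Poisson generating function gives

$$
\mathbb E_0\prod_jx_j^{N_j}=e^{\langle x-1\rangle}. \tag{4}
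$$

Let $a_h$ have coordinates $\alpha l(h,z_j)/k\in[0,\theta/2]$. Then $\langle a_h\rangle=\alpha\hat L(h,S)$. By (4), $\mathbb E_0w_h=e^{-\langle a_h\rangle}$ and $\mathbb E_0\hat Z=Z$.

*First inequality.* From state $h$, the thinned batch has independent Poisson counts with means $\frac km(1-a_{h,j})$. Its density with respect to $\mathbb E_0$ is $f_h=e^{\langle a_h\rangle}w_h$. Let $\bar f=\mathbb E_{u\sim Q}f_u=\hat Z/Z$. Given the thinned batch, the next state has law $Q(dh')f_{h'}/\bar f$. The transition kernel therefore has density

$$
\kappa(h,h')=\mathbb E_0\big[f_hf_{h'}/\bar f\,\big]
$$

with respect to $Q$. This density is symmetric, so $Q$ is invariant.

By (4), $\mathbb E_0[f_hf_{h'}]=e^{\langle a_ha_{h'}\rangle}$ and

$$
\mathbb E_0[f_hf_{h'}f_u]=e^{\langle a_ha_{h'}+(a_h+a_{h'}-a_ha_{h'})a_u\rangle}\le e^{\langle a_ha_{h'}\rangle}\,e^{\theta\alpha\hat L(u,S)}.
$$

Since $\theta\le1$, Jensen's inequality gives

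$$
\mathbb E_{u\sim Q}e^{\theta\alpha\hat L(u,S)}\le\big(\mathbb E_{u\sim Q}e^{\alpha\hat L(u,S)}\big)^\theta=Z^{-\theta}.
$$

By the Cauchy–Schwarz inequality, for all $h$ and $h'$,

$$
\kappa(h,h')\ge\frac{(\mathbb E_0[f_hf_{h'}])^2}{\mathbb E_0[f_hf_{h'}\bar f\,]}\ge e^{\langle a_ha_{h'}\rangle}Z^\theta\ge Z^\theta .
$$

The kernel is thus a mixture that draws from $Q$ with probability $Z^\theta$, whatever the current state. Each round contracts total variation by a factor $1-Z^\theta$.

*Second inequality.* By concavity, $\mathbb E_0\hat Z^\theta\le Z^\theta$. The unthinned batches are independent, so

$$
\mathbb E\,Y=(1-\mathbb E_0\hat Z^\theta)^t\ge(1-Z^\theta)^t.
$$

*Third inequality.* We have $1-\hat Z^\theta\le-\theta\log\hat Z$. The change-of-measure inequality gives

$$
-\log\hat Z\le D_{KL}(Q'\|P)+\mathbb E_{h\sim Q'}[-\log w_h].
$$

Finally, $-\log(1-x)\le\frac32x$ on $[0,\frac12]$, so $\mathbb E_0[-\log w_h]=\langle-\log(1-a_h)\rangle\le\frac32\alpha\hat L(h,S)$. ∎

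**Lemma 10.** *Let $V=v+\sum_jU_j$, where $v\ge0$ is constant and the $U_j\in[0,c]$ are independent. Then $\mathbb EV^t\le(\mathbb EV+tc)^t$ for all integers $t\ge1$.*

*Proof.* The case $t=1$ is clear. By independence,

$$
\mathbb E[U_jV^{t-1}]\le\mathbb EU_j\cdot\mathbb E(V-U_j+c)^{t-1}\le\mathbb EU_j\cdot\mathbb E(V+c)^{t-1}.
$$

Summing over $j$ and adding $v\,\mathbb EV^{t-1}$ gives $\mathbb EV^t\le\mathbb EV\cdot\mathbb E(V+c)^{t-1}$. Now apply the induction hypothesis to $V+c$. ∎

### A.2 Proof of Theorem 3

Fix $P$ and condition on $(D_i,m_i,m_i')=(D,\tilde m,m)$. Put

$$
r=\mathbb E_{S\sim D^m}L(Q(S,P),D),\qquad x=\min\Big\{1,\frac{6t\alpha(F(D,P)+1)}{\tilde m}\Big\}^t .
$$

We claim that

$$
r\le\mathbb E\,W_i(P)\le r+3x\,\mathbf 1\{\tilde m\le m\}. \tag{5}
$$

If $\tilde m>m$, the held-out examples are independent of the training examples, so $\mathbb EW_i(P)=r$. If $\tilde m\le m$ and $k<2\alpha$, then $W_i(P)=1$ and $x=1$, so (5) holds. It remains to treat the case $4t\alpha\le\tilde m\le m$.

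*Comparison with the ideal run.* Draw the index lists of step 1, and let $N\sim\mathrm{Poisson}(\tilde m/2)$ be their total length. Reading these indices from an independent $S\sim D^m$ produces the ideal run on $S$.

Given the lists, the entries of $S$ at the distinct drawn indices are i.i.d. from $D$. On the event $N<\tilde m$, the same is true of the examples assigned in step 2. On this event, $(h_t,Y)$ therefore has the same conditional law in both runs. Moreover, $S_i''$ is nonempty and consists of draws from $D$ that are independent of $(h_t,Y)$.

With $(h_t,Y)$ now taken from the ideal run, it follows that

$$
\mathbb EW_i(P)=\mathbb E\big[(L(h_t,D)+Y)\mathbf 1\{N<\tilde m\}\big]+2\Pr[N\ge\tilde m].
$$

Since $0\le L(h_t,D)+Y\le2$,

$$
0\le\mathbb EW_i(P)-\mathbb E[L(h_t,D)+Y]\le2\Pr[N\ge\tilde m].
$$

Lemma 9, averaged over $S$, gives $|\mathbb EL(h_t,D)-r|\le\mathbb EY$. Hence

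$$
r\le\mathbb EW_i(P)\le r+2\,\mathbb EY+2\Pr[N\ge\tilde m]. \tag{6}
$$

*The two error terms.* If $x=1$, the upper bound in (5) is trivial, so assume $x<1$. Let $Q'$ be the minimizer in (1), which does not depend on $S$. The variable $V=\alpha\hat L(Q',S)+D_{KL}(Q'\|P)$ has mean $F(D,P)$. It satisfies the hypothesis of Lemma 10 with $c=\alpha/m\le1/t$. Since $3\theta/2=6t\alpha/\tilde m$, Lemmas 9 and 10 give $\mathbb EY\le x$.

Markov's inequality applied to $2^N$, followed by $e^{-y}\le1/(ey)$ at $y=\tilde m/(6t)$, gives

$$
\Pr[N\ge\tilde m]\le2^{-\tilde m}e^{\tilde m/2}\le e^{-\tilde m/6}\le\Big(\frac{6t}{e\tilde m}\Big)^t\le\frac x2 . \tag{7}
$$

Substituting both estimates into (6) proves (5).

*Conclusion.* Let $\bar W$ be the expected score of a fresh task, averaged over $P\sim\mathcal Q$. By (5), $R(\mathcal Q,T)\le\bar W\le R(\mathcal Q,T)+\rho_t(\mathcal Q)$ for every $\mathcal Q$. Apply Theorem 1 to the i.i.d. observations $(S_i,m_i')$ with scores $W_i(P)/2$. It gives

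$$
\hat W-2\sqrt{\hat W\xi}\le\bar W\le\hat W+2\sqrt{\hat W\xi}+4\xi,
$$

from which (2) and (3) follow. ∎

### A.3 Proof of Theorem 5

**Parameters.** Let $\gamma=500^{-2}$, $c=e^{-4(A+1)/\gamma}$ and $\Lambda=\log(1/\epsilon)$. Since $\epsilon\le c$, we have $\gamma\Lambda\ge8$. Define

$$
u=\min\{m,\alpha\bar F\Lambda\},\qquad q=\min\{1,\bar F^2\Lambda/u\},\qquad a=\bar F/q,\qquad \nu=a/\alpha,
$$

$$
r=\min\{\lfloor\gamma\Lambda\rfloor,\tilde m+1\}\ge2,\qquad s=\sqrt{q/(ru)} .
$$

We have $q\ge\bar F/\alpha$, so $\nu\le1$. Also $qu=\min\{u,\bar F^2\Lambda\}\ge40r$, because $u\ge\tilde m/c$ and $\Lambda\ge r/\gamma$. It follows that

$$
r\le \frac m{40},\qquad sr\le q,\qquad sm\ge\sqrt{qu/r}\ge2\pi,\qquad \frac{q}{s^2m}\le r,\qquad \frac1{sa}\le\sqrt{r\Lambda}. \tag{8}
$$

**The learning problem.** Let $H=\{0,1\}$ and $z\in\{-1,0,1\}$, with

$$
l(0,z)=\frac\nu2\mathbf 1\{z=-1\},\qquad l(1,z)=\frac\nu2\big(\mathbf 1\{z=1\}+q\big).
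$$

For $|y|\le q/2$, let $D_y(\pm1)=(q\pm y)/2$ and $D_y(0)=1-q$. Both hypotheses have expected loss at most $\nu q$. Hence $F(D_y,P)\le\alpha\nu q=\bar F$ for every prior.

Let $J\sim\mathrm{Binomial}(r,1/2)$ and $X=J-r/2$. By (8), $|sX|\le q/2$. The environments $T_+$ and $T_-$ draw the task $D_{sX}$ conditionally on $J$ being even and odd, respectively. For any function $g$, the difference between its expectations in the two environments is $2\mathbb E[(-1)^Jg(sX)]$.

Up to sign, $\mathbb E[(-1)^Jg(sX)]$ is $2^{-r}$ times an $r$-th finite difference of step $s$. For smooth vector-valued $g$ and any norm, this gives

$$
\big\|\mathbb E[(-1)^Jg(sX)]\big\|\le(s/2)^r\sup_{|y|\le q/2}\|g^{(r)}(y)\|. \tag{9}
$$

**Step 1: the meta-training data have nearly the same law.** Write $D_{y+v}=D_y(1+v\psi)$, where $\psi(\pm1)=\pm1/(q\pm y)$ and $\psi(0)=0$. Under $D_y$, the function $\psi$ has mean zero and variance $q/(q^2-y^2)\le4/(3q)$. The $r$-th derivative of the product law is

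$$
\partial_y^rD_y^{\tilde m}=r!\,D_y^{\tilde m}\sum_{|I|=r}\prod_{j\in I}\psi(z_j),
$$

where $I$ ranges over subsets of $\{1,\dots,\tilde m\}$. The products are orthogonal under $D_y^{\tilde m}$. By Cauchy–Schwarz,

$$
\|\partial_y^rD_y^{\tilde m}\|_1\le r!\binom{\tilde m}r^{1/2}\Big(\frac4{3q}\Big)^{r/2}\le\Big(\frac{4r\tilde m}{3q}\Big)^{r/2}.
$$

By (9), the two laws of one observed dataset are within total variation $(\tilde m/(3u))^{r/2}\le c^{r/2}$.

If $r=\tilde m+1$, the derivative vanishes and the laws are equal. Otherwise $r\ge\gamma\Lambda/2$, so $c^{r/2}\le\epsilon^{A+1}$. In either case, the laws of all $n$ datasets are within total variation $\epsilon<1/3$.

**Step 2: a Fourier bound on the difference of transfer errors.** For $b\in\mathbb R$, let $P_b$ be the prior with $\log(P_b(1)/P_b(0))=b+aq/2$. If the $m$ target examples have mean $\bar z$, the Gibbs posterior gives hypothesis 1 probability $(1+e^{a\bar z/2-b})^{-1}$.

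Given $J$, draw these examples from $D_{sX}$. Let $G$ be an independent standard logistic variable, and put

$$
V=a\bar z/2+G,\qquad \chi=(-1)^J(q+sX),\qquad \Delta(b)=\mathbb E[\chi\mathbf 1\{V\le b\}].
$$

We have $L(1,D_y)-L(0,D_y)=\nu(q+y)/2$. The term $L(0,D_y)$ is affine in $y$, so it cancels by (9). Therefore

$$
R(P_b,T_+)-R(P_b,T_-)=\nu\Delta(b).
$$

Let $\Delta^*=\sup_b|\Delta(b)|$. Since $\mathbb E\chi=0$ and $|\chi|\le3q/2$,

$$
|\Delta(b)|\le\min\{\Delta^*,\;\tfrac32q\,\mathbb EV^2/b^2\}.
$$

Integrating gives $(\int|\Delta|)^2\le24q\,\Delta^*\,\mathbb EV^2$. Integration by parts gives $|\mathbb E[\chi e^{i\omega V}]|\le\omega\int|\Delta|$ for every $\omega>0$. Hence

$$
\Delta^*\ge\frac{|\mathbb E[\chi e^{i\omega V}]|^2}{24q\,\omega^2\,\mathbb EV^2}. \tag{10}
$$

**Step 3: choosing the frequency.** Let $\phi(\tau)=1-q+q\cos\tau$ and $\zeta=\pi/(sm)\le1/2$. By continuity, there is $\tau\in(0,\pi/2)$ with $\sin\tau=\zeta\phi(\tau)$. It satisfies $\tau\le\pi\zeta/2$ and $1-\phi(\tau)\le q\sin^2\tau\le q\zeta^2\le1/4$. Put $\omega=2m\tau/a$. By (8),

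$$
\phi(\tau)^m\ge e^{-2mq\zeta^2}\ge e^{-2\pi^2r},\qquad \omega\le\frac{\pi^2}{sa}\le\pi^2\sqrt{r\Lambda}.
$$

Under $D_y$ we have $\mathbb Ee^{i\tau z}=\phi(\tau)+iy\sin\tau$. Thus

$$
\mathbb E[e^{i\omega a\bar z/2}\mid J]=\phi(\tau)^m(1+i\pi X/m)^m.
$$

Also $(-1)^J=e^{-i\pi r/2}e^{-i\pi X}$ and $\mathbb Ee^{i\omega G}=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi\omega}$. Combining these facts,

$$
|\mathbb E[\chi e^{i\omega V}]|\ge e^{-\pi\omega}\phi(\tau)^m\,\big|\mathbb E[(q+sX)\,\Xi]\big|,\qquad \Xi=\big((1+i\pi X/m)\,e^{-i\pi X/m}\big)^m .
$$

From $|1+iv-e^{iv}|\le v^2/2$ we get $|\Xi-1|\le e^{\pi^2X^2/(2m)}-1$. The variable $X$ is sub-Gaussian with variance proxy $r/4$, so

$$
\mathbb Ee^{\pi^2X^2/(2m)}\le\Big(1-\frac{\pi^2r}{4m}\Big)^{-1/2}\le\frac43 .
$$

It follows that $|\mathbb E[(q+sX)\Xi]|\ge q-\frac{3q}2\cdot\frac13=\frac q2$. Since $r\le\sqrt{r\Lambda}$ and $2\pi^2+\pi^3<51$,

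$$
|\mathbb E[\chi e^{i\omega V}]|\ge\frac q2\,e^{-51\sqrt{r\Lambda}}.
$$

For the denominator of (10), we have $\mathbb E\bar z^2\le s^2r/4+q/m\le\frac54s^2r$ by (8). Also $m\tau\le\pi^2/(2s)$ and $\mathbb EG^2=\pi^2/3$. Hence

$$
\omega^2\,\mathbb EV^2=(m\tau)^2\,\mathbb E\bar z^2+\frac{\pi^2\omega^2}3\le\frac{5\pi^4}{16}r+\frac{\pi^6}3r\Lambda\le400\,r\Lambda .
$$

Now use $r\Lambda\le e^{\sqrt{r\Lambda}}$ and $\sqrt{r\Lambda}\le\Lambda/500$ in (10). Since $\nu q=\bar F/\alpha\ge\sqrt{\epsilon/c}$, we obtain

$$
\nu\Delta^*\ge10^{-5}\,\nu q\,e^{-103\sqrt{r\Lambda}}\ge10^{-5}\sqrt{\epsilon/c}\;\epsilon^{1/4}>\epsilon .
$$

**Conclusion.** For some $b$, the transfer errors of $P_b$ in the two environments differ by more than $\epsilon$. The intervals $[R(P_b,T_\pm),R(P_b,T_\pm)+\epsilon]$ are then disjoint. An $\epsilon$-certificate would force the two laws of the data to be at total variation at least $1/3$, which contradicts Step 1. ∎

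### A.4 Proof of Proposition 6

We use the polynomial construction of [16]. Examples are pairs $(x,f(x))$, with $x$ uniform on a finite field. In $T_+$, the function $f$ is a uniformly random polynomial of degree less than $d$. In $T_-$, it is a uniformly random function. In both cases, the values at any $d$ distinct inputs are independent and uniform. Datasets of size at most $d$ therefore have the same law. In what follows, the field size tends to infinity.

(a) Take $d=m$ and the zero-one loss. Let the base-learner return the interpolating polynomial of least degree. With probability tending to one, the $m$ training inputs and the test input are distinct. The transfer errors in $T_+$ and $T_-$ thus tend to 0 and 1.

(b) Take $d=\tilde m$, $H=\{0,1\}$ and $l(h,z)=h$. Let $e(S)$ be the smallest fraction of $S$ missed by a polynomial of degree less than $d$, and set $Q(S,P)(1)=\frac14+\frac12e(S)$. Replacing one example changes either posterior probability by at most $1/(2m)$, and hence by a factor of at most $1+2/m\le e^{2/m}$.

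In $T_+$, we have $e(S)=0$. In $T_-$, with probability tending to one, no $d+1$ examples lie on such a polynomial, so $e(S)\ge1-d/m\ge1/2$. The difference of transfer errors therefore exceeds $1/5$ for large fields. ∎

## B Derivations for Section 4

### B.1 Proof of Proposition 7

The tail condition gives $L(h,D)\le\log2<1$ and

$$
\mathbb E_z(l(h,z)-M)_+\le\int_M^\infty2e^{-y}\,dy=2e^{-M}.
$$

Let $Q$ and $Q_M$ be the Gibbs posteriors on $S$ for the original and clipped losses. Put $X(h)=\frac\alpha m\sum_j(l(h,z_j)-M)_+$. Then $Q\propto e^{-X}Q_M$, with normalizing constant at most one. Hence $Q\ge(1-X)Q_M$, and $\mathrm{TV}(Q,Q_M)\le\mathbb E_{Q_M}X$.

Let $Q_M^{-j}$ be obtained from $Q_M$ by removing the factor of $z_j$ and renormalizing. It is independent of $z_j$. Where $l(h,z_j)\ge M$, the removed factor takes its smallest possible value, so $dQ_M/dQ_M^{-j}\le1$ there. Therefore

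$$
\mathbb E_S\mathbb E_{Q_M}(l(h,z_j)-M)_+\le\mathbb E_S\mathbb E_{Q_M^{-j}}(l(h,z_j)-M)_+\le2e^{-M}.
$$

Thus $\mathbb E_S\mathrm{TV}(Q,Q_M)\le2\alpha e^{-M}$. Since $L(h,D)\in[0,1]$, this bounds the effect of changing the posterior. Clipping the evaluation loss contributes at most $2e^{-M}$ more. ∎

### B.2 Proof of Proposition 8

Fix $S$ of size $m$ and a current state $h$. Put $x_z=-\eta g(h,z)/(\sigma\sqrt d)$, so that $\|x_z\|\le1$, and let $\bar x$ be the average of $x_z$ over $S$. The next state has the law of $h+\frac\sigma{\sqrt d}(v_1+\dots+v_d)$, where the $v_j$ are independent draws from $\mu=\mathcal N(\bar x,I)$. It suffices to simulate these draws.

*Clipping.* Let $b=\sqrt{2t}\ge2$ and $M=b+1$. Write $[\cdot]_M$ for clipping to $[-M,M]$. Let $\mu'$ be the Gibbs posterior on $S$ with prior $\mathcal N(0,I)$, inverse temperature $\alpha=2M$, and loss $(M-[v^\top x_z]_M)/(2M)\in[0,1]$. Then $\mu'\propto e^{V}\mu$, where

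$$
|V(v)|\le\frac1m\sum_{z\in S}(|v^\top x_z|-M)_+ .
$$

Under $\mu$, each $|v^\top x_z|$ is stochastically dominated by $1+|\zeta|$, with $\zeta$ standard normal. Jensen's inequality and the bound $\Pr[|\zeta|>y]\le e^{-y^2/2}$ give

$$
\mathrm{TV}(\mu,\mu')\le\mathbb E_\mu|e^V-1|\le\mathbb E\big[e^{(|\zeta|-b)_+}-1\big]\le\int_0^\infty e^{y-(b+y)^2/2}\,dy\le e^{-t}.
$$

*Sampling.* Apply Lemma 9 to $\mu'$ with $k=6\alpha^2\le108t$. Since $Z\ge e^{-\alpha}$, we have $1-Z^\theta\le2\alpha^2/k=1/3$. After $t$ rounds, the draw is within total variation $2e^{-t}$ of $\mu$. Coupling the $Kd$ draws one after another shows that the simulated $h_K$ is within total variation $2Kde^{-t}$ of $Q(S,P)$, for every $S$.

*The score.* The simulation reads $S$ at a Poisson number of indices, chosen independently of the data. The mean number is $Kdtk\le108Kdt^2\le m_i/2$. Assign examples of $S_i$ to the distinct indices as in Algorithm 1, using one assignment for the whole simulation. Return the empirical loss of $h_K$ on the unassigned examples, or return 1 if at least $m_i$ indices were drawn. Let $W_i(P)$ be the expected output.

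As in (7), the second case has probability at most $e^{-m_i/6}\le e^{-t}$. The comparison with the ideal run in Appendix A.2 now gives

$$
|\mathbb EW_i(P)-R(P,T)|\le(2Kd+1)e^{-t}\le\epsilon .
$$

The PAC-Bayesian bound follows from Theorem 1. ∎
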